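# A Short Soundness Proof for Adaptable Deletion Rate Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the edit distance certificate of Huang, Marchant, Ohrimenko and Rubinstein for randomized smoothing with an input-dependent deletion rate. Its published proof reduces the search for a worst-case classifier to two bounded knapsack problems and analyzes a greedy solution of each. We show that no optimization problem needs to be solved. After conditioning on a common subsequence, both of the required bounds follow from one fact: a sum with weights in $[0,1]$ lies between the sum of the negative terms and the sum of the positive terms. The proof takes about a page, certifies the same radii at the same confidence, and covers every deletion function and every set of edit operations.

## 1 Introduction

Randomized smoothing [4, 5] turns an arbitrary classifier into one whose predictions are provably stable. For sequences, deleting tokens at random gives stability under insertions, deletions and substitutions [2, 3]. The AdaptDel framework of Huang et al. [1] lets the deletion rate vary with the input, so that long sequences can be smoothed more heavily. Its main theorem [1, Theorem 4] states that the radius computed for such a classifier is valid with probability at least $1-\alpha$.

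The difficulty is that neighboring inputs are now smoothed at different rates. Huang et al. pair up the deletions of the two inputs, minimize over base classifiers, and relax this problem to a bounded knapsack problem. They then construct a rounded greedy solution and justify it by an exchange argument. A second pass through these steps gives an upper bound. We know of no other proof of their theorem.

Our starting point is that soundness does not depend on the greedy threshold. Once the rounding is dropped, every threshold gives a bound that is affine in the class probability, and this bound can be checked term by term. Our contributions are the following:

- We prove both pairwise bounds of [1] in a single lemma, with no worst-case classifier, relaxation, greedy construction or exchange argument.
- We prove them for every threshold, every common subsequence and every one-sided estimate of the class probability. The lemmas of [1] are stated for a longest common subsequence and the exact probability, whereas the efficient certification algorithm works with edit counts and confidence bounds.
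- We deduce soundness of both certification algorithms of [1]. The only outside result we use is the coverage of Clopper–Pearson bounds.

## 2 Preliminaries

**Task.** Inputs are finite sequences $x\in\mathcal X=\Omega^*$ over a vocabulary $\Omega$, and $|x|$ is the length of $x$. A classifier maps $\mathcal X$ to a finite set $\mathcal Y$ of at least two classes.

**Edit Distance.** Fix a set of operations $\mathsf o\subseteq\{\mathsf{del},\mathsf{ins},\mathsf{sub}\}$. The distance from $x$ to $\bar x$ is the length of a shortest script of operations in $\mathsf o$ that turns $x$ into $\bar x$. We write $B_r(x;\mathsf o)$ for the set of sequences at distance at most $r$ from $x$.

**Edit Distance Robustness.** A radius $r$ is *valid* for a classifier $f$ at $x$ if

$$
f(\bar x)=f(x)\quad\text{for all }\bar x\in B_r(x;\mathsf o). \tag{1}
$$

## 3 Adaptable Deletion Certification

Section 3.1 recalls the smoothed classifier. Section 3.2 bounds its class probabilities at a neighboring input, and Section 3.3 turns the bounds into a certificate. Complete proofs are in Appendix A.

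### 3.1 Variable-Rate Deletion

Let $f_{\rm b}:\mathcal X\to\mathcal Y$ be a base classifier and $\psi:\mathcal X\to[0,1]$ a deletion function. The random subsequence $\phi_\psi(x)$ is obtained by deleting each token of $x$ independently with probability $\psi(x)$. The class probabilities and the smoothed classifier are

$$
p_y(x)=\Pr[f_{\rm b}(\phi_\psi(x))=y],\qquad f(x)=\arg\max_{y}p_y(x),
$$

with ties broken by any fixed rule.

### 3.2 Analysis for Variable-Rate Deletion

Fix inputs $x,\bar x$ and an integer $0\le N\le\min(|x|,|\bar x|)$. Abbreviate $\psi=\psi(x)$ and $\bar\psi=\psi(\bar x)$. With the convention $0^0=1$, put

$$
a=\psi^{|x|-N},\quad \bar a=\bar\psi^{|\bar x|-N},\quad
P_i=\tbinom Ni(1-\psi)^i\psi^{N-i},\quad Q_i=\tbinom Ni(1-\bar\psi)^i\bar\psi^{N-i}.
$$

Indices range over $\{0,\dots,N\}$. We write $P(I)=\sum_{i\in I}P_i$, and likewise for other vectors. For a threshold $h\in\{0,\dots,N\}$, define

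$$
I^-=\begin{cases}\{i<h\},&\psi\ge\bar\psi,\\ \{i>h\},&\psi<\bar\psi,\end{cases}
\qquad
I^+=\begin{cases}\{i<h\},&\psi\le\bar\psi,\\ \{i>h\},&\psi>\bar\psi.\end{cases}
$$

Let $\lfloor\cdot\rfloor_v$ and $\lceil\cdot\rceil_v$ round down and up to a multiple of $v=1/\binom Nh$. The bounds of Huang et al. are

$$
\mathrm{lb}_h(t)=\frac{\bar a}{a}\left(Q(I^-)+Q_h\left\lfloor\frac{t-1+a-P(I^-)}{P_h}\right\rfloor_v\right), \tag{2}
$$

$$
\mathrm{ub}_h(t)=\frac{\bar a}{a}\left(Q(I^+)+Q_h\left\lceil\frac{t-P(I^+)}{P_h}\right\rceil_v\right)+1-\bar a. \tag{3}
$$

They are defined when $a>0$ and $P_h>0$.

In [1] the threshold is chosen greedily. For (2), $I^-$ is made as small as possible subject to $P(I^-)+P_h\ge t-1+a$. For (3), $I^+$ is made as small as possible subject to $P(I^+)+P_h\ge t$. We write $\mathrm{lb}(t)$ and $\mathrm{ub}(t)$ for the resulting values. Our proof never uses these choices.

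**Lemma 1.** *Suppose $x$ and $\bar x$ have a common subsequence of length $N$, and let $h$ be any threshold for which (2) and (3) are defined. Then for every class $y$ and every real $t$,*

$$
t\le p_y(x)\ \Longrightarrow\ \mathrm{lb}_h(t)\le p_y(\bar x),
\qquad
t\ge p_y(x)\ \Longrightarrow\ \mathrm{ub}_h(t)\ge p_y(\bar x).
$$

*Proof sketch.* With probabilities $a$ and $\bar a$, all tokens of $x$ and of $\bar x$ outside the common subsequence are deleted. On these events the two mechanisms differ only in the law of the number of surviving tokens, which is $P$ for $x$ and $Q$ for $\bar x$. Write $Q=\lambda P+d$ with $\lambda=Q_h/P_h$. The contribution of $\lambda P$ is controlled by $t$. The contribution of $d$ lies between the sums of its negative and its positive entries, which are $d(I^-)$ and $d(I^+)$. This gives (2) and (3) without the rounding. ∎

Lemmas 3 and 6 of [1] are the special case in which the subsequence is longest, $t=p_y(x)$, and $h$ is greedy.

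### 3.3 Certification for Length-Dependent Deletion

Certification receives an input $x$ and a predicted class $y_1$, and draws $n$ fresh independent samples of $\phi_\psi(x)$. The number of samples that $f_{\rm b}$ assigns to $y$ is binomial with parameters $n$ and $p_y(x)$. From it one computes the one-sided Clopper–Pearson bounds $L_y$ and $U_y$ [6], which satisfy, for each fixed $y$,

$$
\Pr[L_y>p_y(x)]\le\alpha/2,\qquad \Pr[U_y<p_y(x)]\le\alpha/2. \tag{4}
$$

If $\psi$ depends only on length, then (2) and (3) depend on $\bar x$ only through $|\bar x|$ and $N$. It is therefore enough to loop over edit counts.

> **Certify** [1, Algorithm 1]
>
> 1. Set $t_1=L_{y_1}$ and $t_2=\max_{y\ne y_1}U_y$.
> 2. At stage $k=0,1,2,\dots$, go through the triples $(n_{\mathsf{del}},n_{\mathsf{ins}},n_{\mathsf{sub}})$ of nonnegative integers that sum to $k$ and use only operations in $\mathsf o$. For each, test whether $\mathrm{lb}(t_1)>\mathrm{ub}(t_2)$, with $|\bar x|=|x|+n_{\mathsf{ins}}-n_{\mathsf{del}}$ and $N=|x|-n_{\mathsf{del}}-n_{\mathsf{sub}}$.
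> 3. At the first failed test, return $\max(k-1,0)$.

For arbitrary $\psi$, **CertifyGeneral** [1, Algorithm 2] instead tests every $\bar x\in B_k(x;\mathsf o)$ at stage $k$, with $N$ the length of a longest common subsequence. In both algorithms, a test that would divide by zero counts as failed. Triples with $N<0$ may be skipped.

**Theorem 2.** *Run Certify with any length-dependent $\psi$, or CertifyGeneral with any $\psi$. With probability at least $1-\alpha$, the following holds for all $r$ at once: if stages $0,\dots,r$ pass, then $y_1$ is the unique most probable class at every $\bar x\in B_r(x;\mathsf o)$. In particular, the returned radius satisfies (1) with probability at least $1-\alpha$.*

This contains Theorem 4 of [1], whose statement refers to CertifyGeneral and whose proof refers to Certify.

*Remark 3 (Reading the pseudocode).* Algorithm 1 of [1] leaves $N$ implicit. We take it to be the number of unedited tokens, as in [2, Corollary 6]. That algorithm is also printed as returning the stage that failed. We return the preceding stage, as the accompanying text and Algorithm 2 of [1] do, and Appendix A shows that this is necessary. The additional rule in [1] of returning $0$ when two batches of samples disagree preserves validity.

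## 4 Related Work

The theorem and the bounds (2) and (3) are due to Huang et al. [1]. Our contribution is the proof, which draws on two lines of work.

**Certification for Edit Perturbations.** Comparing two inputs through a common subsequence is the idea of RS-Del [2], extended to several classes in CERT-ED [3]. Both use a fixed rate, for which $P=Q$. Conditioning on the event that the noise hits every altered position also underlies randomized ablation [7] and hierarchical smoothing [8]. The latter is closest to our first step, since it applies a second certificate to the conditional distributions, though for inputs of fixed size.

**Likelihood Ratios and Duality.** Lee et al. [9] certify discrete smoothing by filling regions greedily in order of likelihood ratio. This approach inspired [1] and continues in recent work on mixed discrete and continuous inputs [10]. Bounding $Q-\lambda P$ by its signs is the classical argument behind the Neyman–Pearson lemma [11], and is an instance of weak duality. Dual bounds of this kind were developed for smoothing by Zhang et al. [12] and Dvijotham et al. [13]. The monotone likelihood ratio of the binomial family is also classical. What we add is the observation that (2) and (3) are rounded dual bounds at every threshold, so that neither the best multiplier nor the worst classifier has to be found.

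## 5 Conclusion

We gave a short proof that variable-rate deletion smoothing yields sound edit distance certificates. It consists of one conditioning step, one sign comparison and a union bound over two classes. The greedy thresholds of [1] affect the size of the certified radius but play no part in its validity.

## Limitations

We prove soundness and do not claim that the radii are optimal. The analysis assumes exact arithmetic and a predicted class chosen independently of the certification sample.

## References

[1] Z. Huang, N. G. Marchant, O. Ohrimenko, B. I. P. Rubinstein. AdaptDel: Adaptable deletion rate randomized smoothing for certified robustness. NeurIPS, 2025. arXiv:2511.09316.

[2] Z. Huang, N. G. Marchant, K. Lucas, L. Bauer, O. Ohrimenko, B. I. P. Rubinstein. RS-Del: Edit distance robustness certificates for sequence classifiers via randomized deletion. NeurIPS, 2023. arXiv:2302.01757.

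[3] Z. Huang, N. G. Marchant, O. Ohrimenko, B. I. P. Rubinstein. CERT-ED: Certifiably robust text classification for edit distance. 2024. arXiv:2408.00728.

[4] M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, S. Jana. Certified robustness to adversarial examples with differential privacy. IEEE S&P, 2019.

[5] J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.

[6] C. J. Clopper, E. S. Pearson. The use of confidence or fiducial limits illustrated in the case of the binomial. Biometrika 26, 1934.

[7] A. Levine, S. Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. AAAI, 2020.

[8] Y. Scholten, J. Schuchardt, A. Bojchevski, S. Günnemann. Hierarchical randomized smoothing. NeurIPS, 2023. arXiv:2310.16221.

[9] G.-H. Lee, Y. Yuan, S. Chang, T. Jaakkola. Tight certificates of adversarial robustness for randomly smoothed classifiers. NeurIPS, 2019.

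[10] B. Delattre, H. Wu, P. Caillon, W. Y. B. Lim, Y. Cao. Certified robustness under heterogeneous perturbations via hybrid randomized smoothing. 2026. arXiv:2605.12876.

[11] J. Neyman, E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. Phil. Trans. R. Soc. A 231, 1933.

[12] D. Zhang, M. Ye, C. Gong, Z. Zhu, Q. Liu. Black-box certification with randomized smoothing: A functional optimization based framework. NeurIPS, 2020. arXiv:2002.09169.

[13] K. Dvijotham et al. A framework for robustness certification of smoothed classifiers using f-divergences. ICLR, 2020.

## A Proofs and Additional Results

### Proof of Lemma 1

*Conditioning.* Let $z$ be the common subsequence, and fix an occurrence of it in each input. Among the $\binom Ni$ ways of keeping $i$ positions of $z$, let $g_i$ be the fraction on which $f_{\rm b}$ outputs $y$.

The mechanism deletes all tokens of $x$ outside $z$ with probability $a$. Independently, it keeps exactly $i$ positions of $z$ with probability $P_i$, all choices being equally likely. So the probability that the outside tokens are all deleted and the output is $y$ equals $a\sum_iP_ig_i$. For $\bar x$ it equals $\bar a\sum_iQ_ig_i$. Setting $u_i=ag_i\in[0,1]$, we obtain

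$$
0\le p_y(x)-\sum_iP_iu_i\le1-a,\qquad
0\le p_y(\bar x)-\frac{\bar a}{a}\sum_iQ_iu_i\le1-\bar a. \tag{5}
$$

*Signs.* Put $\lambda=Q_h/P_h\ge0$ and $d_i=Q_i-\lambda P_i$. For $i<j$,

$$
Q_jP_i-Q_iP_j=\tbinom Ni\tbinom Nj\big[(1-\psi)(1-\bar\psi)\big]^i(\psi\bar\psi)^{N-j}\Big[(\psi-\psi\bar\psi)^{j-i}-(\bar\psi-\psi\bar\psi)^{j-i}\Big],
$$

which is zero or has the sign of $\psi-\bar\psi$. Hence $d_i=(Q_iP_h-Q_hP_i)/P_h$ is zero or has the sign of $(i-h)(\psi-\bar\psi)$. Thus $d(I^-)$ is the sum of the negative $d_i$, and $d(I^+)$ is the sum of the positive $d_i$. Since $0\le u_i\le1$,

$$
d(I^-)\le\sum_id_iu_i\le d(I^+). \tag{6}
$$

*The bounds.* If $t\le p_y(x)$, then $t-1+a\le\sum_iP_iu_i$ by (5). Dropping the rounding in (2), and then using (6) and (5), gives

$$
\mathrm{lb}_h(t)\le\frac{\bar a}{a}\Big(\lambda(t-1+a)+d(I^-)\Big)\le\frac{\bar a}{a}\sum_i(\lambda P_i+d_i)u_i=\frac{\bar a}{a}\sum_iQ_iu_i\le p_y(\bar x).
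$$

If $t\ge p_y(x)$, then $t\ge\sum_iP_iu_i$ by (5), and the same steps applied to (3) give

$$
\mathrm{ub}_h(t)\ge\frac{\bar a}{a}\Big(\lambda t+d(I^+)\Big)+1-\bar a\ge\frac{\bar a}{a}\sum_iQ_iu_i+1-\bar a\ge p_y(\bar x). \qquad∎
$$

### Proof of Theorem 2

Let $y_2$ maximize the true probability $p_y(x)$ over $y\ne y_1$. Neither $y_1$ nor $y_2$ depends on the sample. By (4), with probability at least $1-\alpha$ we have both $L_{y_1}\le p_{y_1}(x)$ and $U_{y_2}\ge p_{y_2}(x)$. On this event,

$$
t_1\le p_{y_1}(x),\qquad t_2\ge U_{y_2}\ge p_y(x)\quad\text{for all }y\ne y_1.
$$

Suppose stages $0,\dots,r$ pass, and let $\bar x$ be at distance $k\le r$ from $x$. We claim that stage $k$ includes a test for $\bar x$ in which $N$ is the length of a common subsequence. For CertifyGeneral this holds by definition.

For Certify, take the edit counts of a shortest script from $x$ to $\bar x$. This script edits no token twice, since two edits of one token can be replaced by at most one allowed edit. Exactly $N=|x|-n_{\mathsf{del}}-n_{\mathsf{sub}}$ tokens of $x$ are therefore untouched, and they form a common subsequence. The test for these counts uses the correct length $|\bar x|$, and hence the correct rate $\bar\psi$. This proves the claim.

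That test passed, so Lemma 1 gives

$$
p_{y_1}(\bar x)\ge\mathrm{lb}(t_1)>\mathrm{ub}(t_2)\ge p_y(\bar x)\quad\text{for all }y\ne y_1.
$$

This applies to $x$ itself as well, so $f(\bar x)=y_1=f(x)$. The returned radius is either such an $r$ or is $0$, for which (1) is trivial. ∎

### Additional Results

Neither of the following is needed for Theorem 2.

**Sharper Bounds.** Since $u_i\le a$, both ends of (6) may be multiplied by $a$. The proof of Lemma 1 then gives

$$
\frac{\bar a}{a}\lambda\big(p_y(x)-1+a\big)+\bar a\,d(I^-)\ \le\ p_y(\bar x)\ \le\ \frac{\bar a}{a}\lambda\,p_y(x)+\bar a\,d(I^+)+1-\bar a.
$$

These bounds are at least as tight as (2) and (3). For a fixed rate we have $\lambda=1$ and $d=0$, and they reduce exactly to those of [2, Theorem 5] and [3, Theorem 1].

**The Failed Stage Cannot Be Returned.** Let $\Omega=\mathcal Y=\{0,1\}$, $\mathsf o=\{\mathsf{sub}\}$ and $\psi\equiv1/4$. Let $f_{\rm b}$ output $1$ exactly when its input contains the token $1$, and take $x=(0,0)$ and $y_1=0$. Every sample is assigned to class $0$, so $t_1=(\alpha/2)^{1/n}$ and $t_2=1-t_1$. Choose $n$ large enough that $t_1>15/16$.

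Stage $0$ passes, with $\mathrm{lb}(t_1)=7/16$ and $\mathrm{ub}(t_2)=1/16$. Stage $1$ fails, with $\mathrm{lb}(t_1)=0$ and $\mathrm{ub}(t_2)\ge3/4$. Radius $1$ is indeed invalid, because $\bar x=(0,1)$ has $p_1(\bar x)=3/4$. Returning the failed stage would thus give an invalid radius with probability one.
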